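# The limits of quantum speedup for learning agents that know their options

Claude

*Autonomous unpublished manuscript*

## Abstract

How much faster can a quantum learning agent make up its mind? A reflecting agent samples the stationary distribution of a reversible Markov chain, conditioned on a set of flagged actions. For spectral gap $\delta$ and flagged weight $\epsilon$, quantum walks reduce its cost from about $1/(\epsilon\delta)$ to $1/\sqrt{\epsilon\delta}$. The flags, however, are held in the agent's own memory. We consider agents that know their list of at most $m\ge2$ flagged actions and can read transition probabilities. For small $\epsilon$ and $\delta$, we show that the worst-case query cost of one decision is $\min\{m,1/\epsilon\}/\delta$ classically and $\min\{\sqrt m/\delta,\,1/\sqrt{\epsilon\delta}\}$ quantumly, up to factors polylogarithmic in $1/\epsilon$, $1/\delta$ and the inverse smallest stationary probability. The quantum agent is supplied with copies of the stationary state, and the lower bound allows a small constant times $1/\epsilon$ of them. With a constant number of flags and $\epsilon\le\delta$, no polynomial speedup remains in the worst case.

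## I. Introduction

An agent in a changing environment must decide in time. Paparo, Dunjko, Makmal, Martin-Delgado and Briegel [1] showed that quantum mechanics can shorten this deliberation even when the environment is classical. Working in the projective simulation (PS) model [2], they adapted quantum walk search [3,4] to obtain a quantum agent that behaves like a classical *reflecting* agent and deliberates quadratically faster.

In this paper we ask how far either agent can be improved. The answer turns on a feature that search problems lack. A search algorithm does not know which items are marked, whereas an agent knows which actions it has flagged. It lacks only their relative weights.

For agents that can read their transition probabilities, we show that these weights can be sampled without ever walking to a flagged action. This gives classical and quantum agents whose cost has no polynomial dependence on $1/\epsilon$. We then prove that the better of these agents and those of [1] is optimal in the worst case, up to logarithmic factors. The bounds count queries in a single deliberation.

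## II. Learning agents and quantum search

Most refinements of the method behind [1] retain the viewpoint of search. Interpolated walks sample marked vertices at a cost governed by the extended hitting time [5]. Some marked vertex can also be found in about the square root of the ordinary hitting time [6]. Both costs grow at least as the inverse square root of the marked weight.

The closest quantum work is that of Orsucci, Briegel and Dunjko [7], who do use the list of flags. Given a few earlier samples, they prepare the stationary state at cost $\tilde O(m^{1/4}/\sqrt{\epsilon\delta})$. Their lower bound applies to algorithms that access the chain only through reflections about that state. Our lower bounds allow arbitrary queries to the chain.

The closest classical work is that of Bressan, Peserico and Pretto [8], whose two access primitives we adopt. They multiply ratios of transition probabilities along a walk and count collisions to estimate one stationary probability $\pi(a)$. The cost is about the mixing time divided by $\|\pi\|_2$, which they prove essentially optimal. It can thus grow as the square root of the number of states. We use the same product along a walk. An agent, however, needs $\pi$ only up to a common factor, and averaging the *logarithm* of the product supplies this without collisions.

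## III. Reflecting agents with known flags

### A. The agent model

For a given percept, the memory of a reflecting agent is an ergodic reversible Markov chain $P$ on a set $X$ of *clips*. We write $P(x,y)$ for the probability of a transition from $x$ to $y$, and $\pi$ for the stationary distribution. A set $F\subseteq X$ of at most $m$ actions is flagged. The agent must approximately sample the *tailed distribution*

$$\tilde\pi(a)=\pi(a)/\pi(F),\qquad a\in F .$$

It knows $F$, together with lower bounds $\delta$ on the spectral gap, $\epsilon$ on $\pi(F)$, and $\pi_*$ on $\min_x\pi(x)$. It can diffuse from any clip and read any entry $P(x,y)$. In PS, such an entry is a stored weight divided by its row sum. The optimality remark in [1] concerns classical agents that only diffuse and check, so it does not cover the agents considered here.

### B. Deliberation without search

Start a walk $x_0=a,x_1,\dots,x_t$ at a flagged action. By detailed balance,

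$$Y_a:=\sum_{i=0}^{t-1}\ln\frac{P(x_{i+1},x_i)}{P(x_i,x_{i+1})}=\ln\pi(a)-\ln\pi(x_t). \tag{1}$$

If $-\ln\pi$ is viewed as an energy, $Y_a$ is the heat absorbed during relaxation. Once the walk has mixed,

$$\mathbb E\,Y_a\approx\ln\pi(a)+S(\pi),$$

where $S(\pi)$ is the Shannon entropy. The entropy is unknown, but it is the same for every action, so it cancels on normalization. Moreover $|Y_a|\le\ln(1/\pi_*)$, so a few walks suffice to weigh an action, however rare it is.

In the Appendix, section C, we turn this into agents of cost $\tilde O(m/\delta)$ and $\tilde O(\sqrt m/\delta)$. Their overhead is polylogarithmic in the inverse error, and neither needs the stationary state.

### C. The optimal speedup

Combining these agents with those of [1] gives the following costs. All six entries are optimal up to logarithmic factors, for $m\ge2$ and sufficiently small $\epsilon,\delta$.

| Number of flags | Classical | Quantum |
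|---|---|---|
| $m\le\delta/\epsilon$ | $m/\delta$ | $\sqrt m/\delta$ |
| $\delta/\epsilon\le m\le1/\epsilon$ | $m/\delta$ | $1/\sqrt{\epsilon\delta}$ |
| $m\ge1/\epsilon$ | $1/(\epsilon\delta)$ | $1/\sqrt{\epsilon\delta}$ |

The main difficulty is the quantum lower bound, since in the first row it must exclude the usual improvement from $1/\delta$ to $1/\sqrt\delta$. We attach each action to the far end of a sequence of weakly coupled random graphs. Its weight can be read only at the other end. The intermediate graphs look alike, so the agent cannot recognize partial progress and amplify it.

The proof uses an inner-product progress measure, as in the adversary method [9], and a record of queries in the spirit of Zhandry [10]. Such records have recently been applied to pathfinding in welded trees [11]. We also use the familiar description of a sparse block model by a Markov process on a tree [12]. The main new ingredient is an operator that transfers a recorded forest from one hidden environment to another and nearly commutes with every query.

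## IV. Discussion

The quantum agent of [1] is optimal once there are about $\delta/\epsilon$ flags, and its advantage is fully quadratic once there are $1/\epsilon$. For $m\ll\sqrt{\delta/\epsilon}$, even our classical agent improves on its guarantee, up to logarithmic factors. This regime arises naturally when unrewarded actions lose their flags and only a few unlikely ones remain.

The case of two actions is of independent interest. Comparing two stationary probabilities of a reversible chain costs about $1/\delta$ classical queries, and quantum algorithms need as many in the worst case (Corollary 1).

Our lower bounds assume that the agent has no earlier information about $P$ beyond its copies of the stationary state. They leave open what can be gained from data structures maintained over many learning steps.

## V. Appendix

### A. Formal definitions and statements

**Definition 1 (Deliberation).** An instance consists of an irreducible reversible chain $P$ on a finite set $X$, and a set $F\subseteq X$. The absolute spectral gap is at least $\delta$, and

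$$|F|\le m,\qquad \pi(F)\ge\epsilon,\qquad \min_x\pi(x)\ge\pi_* .$$

The agent is given $X,F,\epsilon,\delta,\pi_*$. It has error $\alpha$ if, on every instance, its output is within variational distance $\alpha$ of $\tilde\pi$.

**Definition 2 (Cost).** A classical query samples from $P(x,\cdot)$ or returns $P(x,y)$ exactly, for clips of the agent's choice. A quantum query reads an entry coherently, or applies a controlled $U_P^{\pm1}$. Here $U_P$ is an arbitrary unitary satisfying

$$U_P|x\rangle|0\rangle=|x\rangle\sum_y\sqrt{P(x,y)}\,|y\rangle .$$

The cost is the worst-case number of queries. An agent *with $k$ copies* also receives $k$ independent samples of $\pi$ if it is classical, or $k$ copies of $|\pi\rangle=\sum_x\sqrt{\pi(x)}|x\rangle$ if it is quantum.

**Theorem 1 (Agents that do not search).** *Let $0<\alpha\le1/2$ and $\Lambda=\ln(e/(\alpha\pi_*))$. There is a classical agent of cost $O(\Lambda^7m/\delta)$ and a quantum agent of cost $O(\Lambda^7\sqrt m/\delta)$. Both have error $\alpha$ and use no copies.*

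**Theorem 2 (Optimality).** *There is a constant $c_0>0$ with the following property. Let $m\ge2$, $0<\epsilon,\delta\le c_0$ and $\pi_*\le(\epsilon\delta)^7$. An agent with error $1/100$ and $k\le10^{-5}/\epsilon$ copies has cost*

$$\Omega\!\left(\frac{\min\{m,1/\epsilon\}}{\delta}\right)$$

*if it is classical, and*

$$\Omega\!\left(\frac{\min\{\sqrt m/\delta,\ 1/\sqrt{\epsilon\delta}\}}{\ln^6(1/(\epsilon\delta))}\right)$$

*if it is quantum. Both bounds hold even if a query returns a whole row of $P$.*

At error $1/100$, the agents of [1] cost $\tilde O(1/(\epsilon\delta))$ and $\tilde O(1/\sqrt{\epsilon\delta})$, the latter with $O(1)$ copies. Together with the two theorems, this proves the table in section III C.

### B. Markov chain and amplification basics

We use the standard mixing bound [13]

$$\|P^t(x,\cdot)-\pi\|_{\rm TV}\le e^{-\delta t}/\pi_* . \tag{2}$$

Our examples are specified by masses $W(x)>0$, symmetric conductances $c(x,x')\ge0$ and a number $\Delta$. For $x\ne x'$ we set

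$$P(x,x')=\frac{c(x,x')}{\Delta W(x)}, \tag{3}$$

and we put the remaining probability on the diagonal. This chain is reversible, with $\pi\propto W$. Write

$$\mathcal E(f)=\sum_{\{x,x'\}}c(x,x')\,(f(x)-f(x'))^2 .$$

**Lemma 1 (Gap).** *Suppose that every diagonal entry of $P$ is at least $1/2$. Suppose also that, for some clip $o$, we have $\sum_xW(x)f(x)^2\le K\mathcal E(f)$ whenever $f(o)=0$. Then the absolute spectral gap is at least $1/(\Delta K)$.*

*Proof.* All eigenvalues are nonnegative, so the gap is the minimum ratio of Dirichlet form to variance. Neither changes when $f$ is shifted to make $f(o)=0$. With $W_{\rm tot}=\sum_xW(x)$, the Dirichlet form is $\mathcal E(f)/(\Delta W_{\rm tot})$, and the variance is at most $\sum_xW(x)f(x)^2/W_{\rm tot}$. ∎

**Lemma 2 (Amplification).** *Let a randomized trial accept with probability $p$, and let $\ell\ge1$. There is a procedure using $O(m\ell)$ classical trials, or $O(\sqrt m\,\ell)$ coherent trials and their inverses, such that:*

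1. *If $p\ge1/(32m)$, it succeeds with probability at least $1-2^{-\ell}$.*
2. *For every $p$, it succeeds with probability $O(m\ell p)$.*
3. *On success, its output has the law of the trial's output conditioned on acceptance.*

*Proof.* Classically, repeat the trial. Quantumly, perform $O(\ell)$ rounds. Each consists of one plain trial and one run of amplitude amplification with a uniformly random number $i<\lceil\sqrt{32m}\rceil$ of iterations. If $p\ge1/(32m)$, a round succeeds with probability at least $1/4$ [14]. A run succeeds with probability at most $(2i+1)^2p$. Finally, amplification only rescales the accepting component of the state. ∎

### C. Behavior of agents that do not search

Take $t=\lceil\delta^{-1}\ln(8\Lambda/(\alpha\pi_*))\rceil=O(\Lambda/\delta)$ in Eq. (1), and put $u_a=\mathbb E\,Y_a$. Since $0\le-\ln\pi\le\Lambda$, Eq. (2) gives

$$|Y_a|\le\Lambda,\qquad |u_a-\ln\pi(a)-S(\pi)|\le\alpha/8. \tag{4}$$

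The distribution $\nu(a)\propto e^{u_a}$ on $F$ therefore satisfies $\nu\ge e^{-\alpha/4}\tilde\pi$, and is within $\alpha/4$ of $\tilde\pi$.

Sampling exponential weights from unbiased estimates of the exponents was studied in [15]. We use the Poisson estimator, see [16], with a moment bound suited to amplification.

**Lemma 3 (Weighing an action).** *Let $\ell\ge2$ and $\zeta=5\cdot2^{-\ell}$. With $O(\ell^2\Lambda^2t)$ queries one can sample a variable $\hat Z_a\ge0$ such that:*

1. *$e^{u_a}/2\le\hat Z_a\le2e^{u_a}$ with probability at least $1-\zeta$.*
2. *For every $K\ge2e^{u_a}$, we have $(1-\zeta)e^{u_a}\le\mathbb E\min\{\hat Z_a,K\}\le e^{u_a}$.*

*Proof.* We drop the index $a$. Let $J$ be Poisson with mean $\kappa=8\ell^2\Lambda^2$, and let

$$Z=\prod_{i=1}^J\left(1+Y^{(i)}/\kappa\right)$$

for independent copies $Y^{(i)}$ of $Y$. Put $\hat Z=Z$ if $J\le2\kappa$, and $\hat Z=0$ otherwise. For real $q$,

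$$\mathbb E Z^q=\exp\big(\kappa\,[\mathbb E(1+Y/\kappa)^q-1]\big).$$

In particular $\mathbb EZ=e^u$. For $q=\pm\ell$ and $|v|\le\Lambda/\kappa$, Taylor's theorem gives $(1+v)^q\le1+qv+2\ell^2v^2$. Hence

$$\mathbb E(Z/e^u)^{\pm\ell}\le e^{1/4}.$$

Markov's inequality and $\Pr[J>2\kappa]\le e^{-\kappa/3}\le2^{-\ell}$ prove the first claim. For the second, observe that

$$0\le Z-\min\{\hat Z,K\}\le Z\,\mathbf 1[Z>2e^u]+2e^u\,\mathbf 1[J>2\kappa].$$

The right side has mean at most $(2e^{1/4}+2)2^{-\ell}e^u\le\zeta e^u$. ∎

*Proof of Theorem 1.* We may take $m=|F|\le1/\pi_*$. Let $u_*=\max_au_a\in[-\Lambda,\Lambda]$, and let $\ell=\lceil C\Lambda\rceil$ for a large constant $C$.

The agent first finds a scale. For each power of two $\tau\in[e^{-\Lambda}/4,e^\Lambda]$, it applies Lemma 2 to the following trial: choose $a\in F$ uniformly and accept if $\hat Z_a\ge\tau$.

One threshold lies in $(e^{u_*}/4,e^{u_*}/2]$, and its acceptance probability is at least $(1-\zeta)/m$. Every threshold above $2e^{u_*}$ has acceptance probability at most $\zeta$. Let $K$ be eight times the largest successful threshold. Except with probability $O(\Lambda m\ell\zeta)$,

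$$2e^{u_*}\le K\le16e^{u_*}.$$

The agent then applies Lemma 2 to a second trial: choose $a$ uniformly, draw a fresh $\hat Z_a$, and accept $a$ with probability $\min\{\hat Z_a/K,1\}$. By Lemma 3, this accepts with probability at least $1/(32m)$, and the accepted action has law within $\zeta$ of $\nu$. If either stage fails, the agent outputs any flagged action.

The error is $\alpha/4+O(\Lambda m\ell\zeta)$, which is at most $\alpha$ for large $C$. Each trial costs $O(\Lambda^5/\delta)$ queries. It can be run coherently by keeping the whole walk in memory. There are $O(\Lambda)$ applications of Lemma 2, which gives the stated costs. ∎

### D. The classical lower bound

For Theorem 2 we may assume $m\le1/\epsilon$, replacing $m$ by $\lfloor1/\epsilon\rfloor$ otherwise. Throughout, $c_0$ is sufficiently small.

Both hard families have flagged actions $a_1,\dots,a_m$ and a hidden index $j$. In *world $j$*, set $w_j=1$ and $w_i=w:=1/(100m)$ for $i\ne j$. We will have $\pi(a_i)\propto w_i$, so a correct agent outputs $a_j$ with probability at least $0.98$. In the auxiliary *world 0*, all $w_i$ equal $w$, and nothing is required of the agent.

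We will also delete clips of total stationary weight at most $5\epsilon$ from the supplied copies, and renormalize. This changes $k$ copies by at most $\sqrt{5k\epsilon}<0.01$ in trace distance.

Let $1\le r\le1/(72\delta)$ be an integer. The clips of the first family are a hub $o$, the actions, and leaves $y_{it}$ and ports $y^*_{it}$ for $i\in[m]$, $t\in[r]$. Choose exits $t_i\in[r]$ independently and uniformly. Use Eq. (3) with $\Delta=4$, masses

$$W(o)=r/\epsilon,\quad W(y^*_{it})=1,\quad W(y_{it})=w_i,\quad W(a_i)=3rw_i,$$

and nonzero conductances

$$c(o,y^*_{it})=1,\qquad c(a_i,y_{it})=w_i,\qquad c(y_{it_i},y^*_{it_i})=w_i .$$

The total mass lies between $r/\epsilon$ and $3r/\epsilon$. Hence $\pi(a_j)\ge\epsilon$ and $\min\pi\ge(\epsilon\delta)^7$. All diagonal entries are at least $1/2$.

To bound the gap, let $f(o)=0$. Let $\mathcal E_i$ be the unweighted sum of squared differences of $f$ over the edges with index $i$. The path of length three from $o$ to $a_i$ gives $f(a_i)^2\le3\mathcal E_i$. Consequently $\sum_tf(y_{it})^2\le2\mathcal E_i+2rf(a_i)^2\le8r\mathcal E_i$, and

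$$\sum_xW(x)f(x)^2\le\mathcal E(f)+17r\sum_iw_i\mathcal E_i\le18r\,\mathcal E(f).$$

By Lemma 1, the gap is at least $1/(72r)\ge\delta$.

Deleting the leaves and actions makes the copies independent of the instance. Any row of $P$ is determined by at most one *probe* $(i,t)$, which reports whether $t=t_i$ and, if so, reveals $w_i$. An agent of cost $T$ thus identifies $j$ with probability at least $0.97$ using $T$ probes, which we may assume distinct.

Run a classical agent in world 0. At most $2T/r$ indices $i$ receive $r/2$ or more probes. A probe to any index that has so far received fewer finds its exit with conditional probability at most $2/r$. The expected number of exits found is therefore at most $4T/r$.

The run in world $j$ agrees with this run until exit $j$ is found. Averaging over $j$ gives

$$0.97\le\frac1m+\frac{4T}{rm},$$

so $T\ge rm/9$. The choice $r=\lfloor1/(72\delta)\rfloor$ proves the classical part of Theorem 2. ∎

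For $r=1$, a probe is an ordinary search query for $j$. Hence every quantum agent has cost $\Omega(\sqrt m)$, by the lower bound for unstructured search [17].

### E. The quantum lower bound

Set

$$n=\lceil(\epsilon\delta)^{-4}\rceil,\quad L=\lceil500\ln n\rceil,\quad\gamma=L^4\delta,\quad s=\lceil5\epsilon\gamma mn\rceil .$$

If $\delta>L^{-6}$, the bound $\Omega(\sqrt m)$ already proves the theorem. We therefore assume $\gamma\le L^{-2}$. Then $s\le6\epsilon\gamma mn\le6\gamma n\le n/L$.

#### 1. The memory network

For each action $a_i$, take a set $V_i$ of $n$ vertices, with a fixed subset $R_i$ of $s$ *roots*. Every vertex $y$ has a *type* $h_y\in\{\pm1,\dots,\pm L\}$. Non-roots have independent uniform types. In world $j$, the roots in $R_j$ have type $+L$ and all other roots have type $-L$. In world 0, all roots have type $-L$.

Let $Q$ be the symmetric stochastic matrix on types with $Q(t,t')=\gamma$ when $|t-t'|=1$, and with all remaining probability on the diagonal. It never changes the sign of a type. Given the types, join each pair $y,z$ in the same $V_i$ independently with probability $\sin^2\theta(h_y,h_z)$, where

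$$\theta(t,t')=\theta_*\sqrt{Q(t,t')},\qquad\theta_*=L\sqrt{2/n}.$$

A *layer* consists of the vertices of one type in one $V_i$. An *arm* consists of the $L$ layers of one sign in one $V_i$.

The clips are the vertices, a port $y^*$ for each vertex $y$, a hub $o$, and the actions. Put $w_y=1$ if $h_y>0$, and $w_y=w$ otherwise. Use Eq. (3) with $\Delta=20L$ and masses

$$W(o)=mn,\quad W(y^*)=1,\quad W(y)=w_y,\quad W(a_i)=w_is/\gamma .$$

The nonzero conductances are:

- $c(o,y^*)=1$ for every vertex $y$;
- $c(y,y^*)=w_y$ if $|h_y|=1$;
- $c(y,z)=w_y=w_z$ for every edge $yz$ of the random graph;
- $c(a_i,y)=w_i$ for $y\in R_i$.

The total mass lies between $2mn$ and $4mn$. Hence $\pi(a_j)\ge\epsilon$ and $\min\pi\ge w/(4mn)\ge(\epsilon\delta)^7$.

**Lemma 4 (Validity).** *In each world $j\ge1$, with probability at least $0.99$, this construction is a Markov chain with absolute spectral gap at least $\delta$.*

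*Proof.* With probability at least $0.99$, the following all hold.

1. Every layer has between $n/(4L)$ and $2n/L$ vertices.
2. Every degree in the random graph is at most $8L$.
3. Consecutive layers of an arm are joined by at least $\gamma n/32$ edges.
4. The Laplacian of the graph induced on each layer has second smallest eigenvalue at least $L/16$.

The first is a Chernoff bound. Given it, and using $\theta^2/2\le\sin^2\theta\le\theta^2$, expected degrees are at most $4L$ and expected crossing counts are at least $\gamma n/16$. Chernoff bounds give the next two properties.

For the last, the matrix Chernoff bound [18] shows that the second Laplacian eigenvalue of $G(n',p)$ is below $n'p/2$ with probability at most $n'e^{-n'p/16}$. Here $n'p\ge L/8$, which suffices for a union bound over all layers.

By property 2, all diagonal entries of $P$ are at least $1/2$. Let $f(o)=0$ and fix an arm, numbering its layers by $|h|$. Let $\mathcal E'$ be the unweighted sum of squared differences of $f$ over all edges of the chain that meet the arm, together with the hub edges of the ports of its first layer.

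Let $\bar f_t$ be the mean of $f$ on layer $t$, and let $v_t$ be the sum of $(f-\bar f_t)^2$ over that layer. Property 4 gives $\sum_tv_t\le16\mathcal E'/L$. Summing over the edges between consecutive layers gives

$$\frac{\gamma n}{32}(\bar f_t-\bar f_{t+1})^2\le3\,(8Lv_t+\mathcal E'+8Lv_{t+1})=O(\mathcal E').$$

The paths through the ports give $\bar f_1^2\le8L\mathcal E'/n=O(\mathcal E'/(\gamma n))$. Thus $\bar f_t^2=O(L^2\mathcal E'/(\gamma n))$ for every $t$, and the sum of $f^2$ over the arm is $O(L^2\mathcal E'/\gamma)$.

If $a_i$ is attached to this arm, then $s(f(a_i)-\bar f_L)^2\le2\mathcal E'+2v_L$. Since $s/\gamma\le6n$, we also get $(s/\gamma)f(a_i)^2=O(L^2\mathcal E'/\gamma)$.

Now multiply by the common weight $w_y\le1$ of the arm and sum over arms, whose edge sets are disjoint. The ports contribute at most $\mathcal E(f)$. We obtain

$$\sum_xW(x)f(x)^2=O(L^2/\gamma)\,\mathcal E(f).$$

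By Lemma 1 the gap is $\Omega(\gamma/L^3)=\Omega(L\delta)$, which exceeds $\delta$ for small $c_0$. ∎

We give the agent two oracles, each of which XORs its answer into a register.

- An *edge query* at $y$ returns row $y$ of the adjacency matrix of the random graph.
- A *type query* at $y$ returns $h_y$ if $|h_y|=1$, and zero otherwise.

The rows of $P$ at the hub and the actions do not depend on the instance. The rows at $y$ and $y^*$ are determined by these two answers, because $w_y$ cancels in row $y$. Thus four such queries simulate any query to $P$, including a choice of $U_P$. On invalid answers we extend the simulation by any fixed unitary.

Delete the roots and actions, whose stationary weight is at most $5\epsilon$, from the copies. The resulting state $|\pi'_h\rangle$ has amplitudes proportional to $\sqrt W$. It is defined for every outcome of the construction, and depends only on the types of non-roots.

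We obtain an algorithm that starts from $|\pi'_h\rangle^{\otimes k}$, makes $T$ edge and type queries, and outputs $j$ with probability at least $0.96$ in each world $j\ge1$. We defer its measurements. We may assume $T\le1/(\epsilon\delta)$, since otherwise there is nothing to prove.

#### 2. Recording the queries

Purify the instance, using a type register for each vertex and a qubit for each possible edge. Let $|\mu\rangle$ be the uniform superposition of types. Define

$$B_{yz}=\theta(h_y,h_z)\otimes|1\rangle\langle0|_{yz},\qquad A_{yz}=B_{yz}-B_{yz}^\dagger,$$

where $\theta(h_y,h_z)$ acts diagonally on the type registers. The $A_{yz}$ commute. Their exponential $G=\prod_{\{y,z\}}e^{A_{yz}}$ prepares the purified random graph from the empty graph.

We apply $G^\dagger$ to the joint state and work in this frame throughout. A basis state of the edge qubits is then a graph $H$, which we call the *record*. The initial state in world $j$ is

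$$|\psi_j\rangle=\sum_h\sqrt{\Pr\nolimits_j(h)}\;|h\rangle\,|H=\emptyset\rangle\,|\pi'_h\rangle^{\otimes k}|0\rangle .$$

The same unitaries act in every world. Type queries commute with $G$ and are unchanged. An edge query becomes $e^{-A}Ce^A$. Here $C$ XORs the edge qubits at the queried vertex into the answer register, and

$$A=B-B^\dagger,\qquad B=\sum_y|y\rangle\langle y|\otimes\sum_zB_{yz},$$

with the first factor acting on the query register.

For a unit vector $\xi$, let $\xi^y$ be its component with query vertex $y$. We use three kinds of projectors:

- $\Pi_j$ projects onto query vertices in $V_j$;
- $\mathsf e_{yz}$ projects onto records containing $yz$;
- $\mathsf g_z=I-|\mu\rangle\langle\mu|$ acts on the type of $z$.

Define

$$D_j(\xi)=\sum_{y\in V_j}\sum_z\|\mathsf e_{yz}\xi^y\|^2,\qquad D(\xi)=\sum_jD_j(\xi),$$

$$N(\xi)=\sum_{z\text{ non-root}}\|\mathsf g_z\xi\|^2+\sum_{\{y,z\}}\|\mathsf e_{yz}\xi\|^2 .$$

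Thus $D$ is the expected recorded degree of the query vertex, and $N$ is the expected number of disturbed registers. We regard the rotations $e^{\pm A}$ as continuous evolutions of unit duration.

**Lemma 5 (Size of the record).** *In every world, $D=O(L^2)$ throughout each edge query, and $\sqrt N=O(\sqrt k+LT)$ throughout the algorithm.*

*Proof.* Consider a partial rotation acting on $\xi^y$. For $z\ne y$, only its factor $e^{\tau A_{yz}}$ can fail to commute with $\mathsf e_{yz}$ or $\mathsf g_z$. This factor is within $\theta_*$ of the identity. Hence $\|\mathsf e_{yz}\xi^y\|$ and $\|\mathsf g_z\xi^y\|$ each change by at most $\theta_*\|\xi^y\|$, and only for $z$ in the same set $V_i$ as $y$. The only other affected term is $\|\mathsf g_y\xi^y\|$, which changes by at most $\|\xi^y\|$.

By the triangle inequality in $\ell_2$, both $\sqrt D$ and $\sqrt N$ change by at most $\sqrt{2n\theta_*^2+1}\le3L$.

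Immediately before and after $C$, the edge qubits at the query vertex are in the original frame. There $D$ is at most the expected maximum degree of the random graph, since queries do not change the distribution of the instance. Each of the $mn$ degrees is dominated by a binomial variable of mean $2L^2$. Their expected maximum is $O(L^2+\ln(mn))=O(L^2)$. This proves the first claim.

A type query changes $\sqrt N$ by at most one. Both $C$ and the algorithm's own unitaries preserve $N$. It remains to bound its initial value.

Delete the clip $z$ from $\pi'_h$ and renormalize. The resulting state does not depend on $h_z$, and its $k$th tensor power has squared distance at most $2k\pi'_h(z)$ from $|\pi'_h\rangle^{\otimes k}$. Hence $\|\mathsf g_z\psi_j\|^2\le2k\,\mathbb E\,\pi'_h(z)$. Summing over $z$ gives $N\le2k$ initially. ∎

#### 3. Comparing two worlds

Fix $j\ge1$. Let $H_j$ be the union of the components of the record $H$ that meet $R_j$, including isolated roots. Call $H$ *clean* if $H_j$ is a forest with exactly one root in each tree.

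For clean $H$, define two states of the type registers of $H_j$:

$$|\phi_H^\pm\rangle=\sum_{h:\ h|_{R_j}=\pm L}\ \prod_{yz\in E(H_j)}\sqrt{Q(h_y,h_z)}\ |h\rangle .$$

These are unit vectors. They encode the Markov process $Q$ run outward from the roots. Put $\chi(H)=\max\{0,1-\gamma|E(H_j)|\}$ and

$$M_j=\sum_{H\text{ clean}}\chi(H)\,|H\rangle\langle H|\otimes|\phi_H^-\rangle\langle\phi_H^+| ,$$

where each term acts as the identity on all other registers. Then $\|M_j\|\le1$. Moreover, $M_j$ commutes with $C$ and with all operations on the algorithm's registers.

**Lemma 6 (Type queries).** *The type query $O$ satisfies $\|[M_j,O]\|\le4/\sqrt n$.*

*Proof.* Both operators preserve $H$ and the query vertex $y$, so fix these. The commutator vanishes unless $H$ is clean, $\chi(H)>0$ and $y\in H_j$. In that case $y$ is fewer than $1/\gamma$ steps from its root.

Let $\mathsf v$ project onto $|h_y|=1$. To reach this type from $\pm L$, the process $Q$ must move at least $L-1$ times, and each step moves with probability at most $2\gamma$. Hence

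$$\|\mathsf v\phi_H^\pm\|^2\le\frac{2^{L-1}}{(L-1)!}\le\frac1n .$$

The claim follows from $O-I=(O-I)\mathsf v=\mathsf v(O-I)$. ∎

**Lemma 7 (Edge queries).** *Let $\rho=\gamma+\sqrt{s/n}$. For $M\in\{M_j,M_j^\dagger\}$ and unit vectors $\xi,\eta$,*

$$|\langle\xi|[M,B]|\eta\rangle|\le4L\sqrt{D_j(\xi)}\left(\rho\,\|\Pi_j\eta\|+\sqrt{N(\eta)/n}\right).$$

*Proof.* Taking the adjoint of $M_j$ only exchanges the two signs, so we treat $M=M_j$. The commutator $[M,B_{yz}]$ vanishes unless $y,z\in V_j$. Its norm is at most $2\theta_*$. Its range lies in that of $\mathsf e_{yz}$, since $M$ preserves the record.

Call $z$ *fresh* if it is not a root, is isolated in the record, and has type state $|\mu\rangle$. Let $\mathsf f_z$ be the corresponding projector. We claim that

$$\|[M,B_{yz}]\,\mathsf f_z\|\le\gamma\theta_* . \tag{5}$$

Distinct records $H$ with $z$ isolated give distinct records $H'=H+yz$, so it suffices to consider one $H$.

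If $y\notin H_j$, then $H'_j=H_j$. The corresponding blocks of $M$ agree and do not act on $h_y$ or $h_z$, so the commutator is zero.

If $y\in H_j$, then $H'$ is clean exactly when $H$ is. If neither is clean, both terms of the commutator vanish. Otherwise, consider the isometry

$$\Gamma:\ |t\rangle_y\mapsto|t\rangle_y\sum_{t'}\sqrt{Q(t,t')}\,|t'\rangle_z .$$

When $z$ has type state $|\mu\rangle$, multiplication by $\theta(h_y,h_z)$ acts as $\theta_*\Gamma/\sqrt{2L}$. Also $\phi^\pm_{H'}=\Gamma\phi^\pm_H$, since $z$ is a new leaf. Using $\Gamma^\dagger\Gamma=I$, this block of the commutator equals

$$\frac{\theta_*}{\sqrt{2L}}\,\big(\chi(H')-\chi(H)\big)\,\Gamma\,|\phi_H^-\rangle\langle\phi_H^+| .$$

Since $|\chi(H')-\chi(H)|\le\gamma$, Eq. (5) follows.

Splitting $\eta^y$ according to $\mathsf f_z$ now gives

$$|\langle\xi|[M,B]|\eta\rangle|\le\theta_*\sum_{\substack{y,z\in V_j\\ y\ne z}}\|\mathsf e_{yz}\xi^y\|\Big(\gamma\|\eta^y\|+2\|(I-\mathsf f_z)\eta^y\|\Big).$$

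For a non-root $z$, we have $I-\mathsf f_z\le\mathsf g_z+\sum_x\mathsf e_{xz}$. There are $s$ roots in $V_j$, so

$$\sum_{y,z\in V_j}\|(I-\mathsf f_z)\eta^y\|^2\le s\|\Pi_j\eta\|^2+2N(\eta).$$

By Cauchy–Schwarz, the matrix element is at most

$$\theta_*\sqrt{D_j(\xi)}\left((\gamma\sqrt n+2\sqrt s)\|\Pi_j\eta\|+2\sqrt{2N(\eta)}\right).$$

Substituting $\theta_*=L\sqrt{2/n}$ proves the lemma. ∎

#### 4. Completion of the proof

Let $\psi_0,\dots,\psi_m$ now denote the evolving states, and define

$$\Phi=\frac1m\sum_{j=1}^m\langle\psi_0|M_j|\psi_j\rangle .$$

Initially the record is empty and the copies do not depend on the root types. Thus $M_j\psi_j=\psi_0$, and $\Phi=1$.

At the end, let $E_j$ project onto output $j$. Since $E_j$ commutes with $M_j$,

$$|\Phi|\le\frac1m\sum_j\big(\|E_j\psi_0\|+\|(I-E_j)\psi_j\|\big)\le\frac1{\sqrt m}+0.2<0.91 .$$

Only type queries and the rotations $e^{\pm A}$ change $\Phi$. By Lemma 6, a type query changes it by at most $4/\sqrt n\le\rho/\sqrt m$.

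During a rotation, the derivative of the $j$th inner product is $\pm\langle\psi_0|[M_j,B-B^\dagger]|\psi_j\rangle$. By Lemma 5, and since $k\le1/\epsilon$, $T\le1/(\epsilon\delta)$ and $m\le1/\epsilon$, every world satisfies

$$\sqrt{N/n}=O(L\epsilon\delta)=O(\rho/\sqrt m).$$

Apply Lemma 7 to the term with $B$, and to the complex conjugate of the term with $B^\dagger$. This gives

$$|\dot\Phi|\le\frac{O(L\rho)}m\sum_j\left[\sqrt{D_j(\psi_0)}+\sqrt{D_j(\psi_j)}\left(\|\Pi_j\psi_0\|+\frac1{\sqrt m}\right)\right].$$

By Lemma 5 and Cauchy–Schwarz,

$$\sum_j\sqrt{D_j(\psi_0)}=O(L\sqrt m),\qquad D_j(\psi_j)=O(L^2),\qquad\sum_j\|\Pi_j\psi_0\|\le\sqrt m .$$

Each query therefore changes $\Phi$ by $O(L^2\rho/\sqrt m)$. Finally, $\rho\le L^4\delta+L^2\sqrt{6m\epsilon\delta}$, so

$$T=\Omega\!\left(\frac{\sqrt m}{L^2\rho}\right)=\Omega\!\left(L^{-6}\min\left\{\frac{\sqrt m}{\delta},\frac1{\sqrt{\epsilon\delta}}\right\}\right).$$

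As $L=O(\ln(1/(\epsilon\delta)))$, this completes the proof of Theorem 2. ∎

### F. Comparing two clips

**Corollary 1 (Stationary ratios).** *For chains and queries as in Definitions 1 and 2, consider estimating $\pi(a)/\pi(b)$ within a factor of $5$, with probability $2/3$, for two given clips. Classically, $\delta^{-1}\,\mathrm{polylog}(1/\pi_*)$ queries suffice. For $\delta\le c_0$ and $\pi_*\le\delta^{14}$, every quantum algorithm needs $\Omega(\delta^{-1}/\ln^6(1/\delta))$ queries.*

*Proof.* For the upper bound, output $\hat Z_a/\hat Z_b$ with $\alpha=1/2$ and $\ell=5$. By Eq. (4) and Lemma 3, this is correct within a factor $4e^{1/8}<5$ with probability at least $1-10/32>2/3$.

For the lower bound, use the hard families with $m=2$ and $\epsilon=\delta$. There $\pi(a_1)/\pi(a_2)=200^{\pm1}$, so a constant number of estimates identifies $j$ with probability $0.98$ on every valid instance. This is the only property of the agent's output used in sections D and E. ∎

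## References

[1] G. D. Paparo, V. Dunjko, A. Makmal, M. A. Martin-Delgado and H. J. Briegel. Quantum speedup for active learning agents. *Phys. Rev. X* **4**, 031002 (2014). arXiv:1401.4997.

[2] H. J. Briegel and G. De las Cuevas. Projective simulation for artificial intelligence. *Sci. Rep.* **2**, 400 (2012).

[3] M. Szegedy. Quantum speed-up of Markov chain based algorithms. *FOCS* (2004).

[4] F. Magniez, A. Nayak, J. Roland and M. Santha. Search via quantum walk. *SIAM J. Comput.* **40**, 142 (2011).

[5] H. Krovi, F. Magniez, M. Ozols and J. Roland. Quantum walks can find a marked element on any graph. arXiv:1002.2419.

[6] A. Ambainis, A. Gilyén, S. Jeffery and M. Kokainis. Quadratic speedup for finding marked vertices by quantum walks. arXiv:1903.07493.

[7] D. Orsucci, H. J. Briegel and V. Dunjko. Faster quantum mixing for slowly evolving sequences of Markov chains. *Quantum* **2**, 105 (2018).

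[8] M. Bressan, E. Peserico and L. Pretto. On approximating the stationary distribution of time-reversible Markov chains. *STACS* (2018). arXiv:1801.00196.

[9] A. Ambainis. Quantum lower bounds by quantum arguments. *J. Comput. Syst. Sci.* **64**, 750 (2002).

[10] M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. *CRYPTO* (2019).

[11] J. Carolan, A. M. Childs, M. Coudron, A. S. Gilani, D. Miloschewsky and S. Podder. Algorithmic wave-particle duality: pathfinding in welded trees is hard. arXiv:2611.05912.

[12] E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Relat. Fields* **162**, 431 (2015).

[13] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, 2nd ed., Chapters 12–13 (AMS, 2017).

[14] M. Boyer, G. Brassard, P. Høyer and A. Tapp. Tight bounds on quantum searching. *Fortschr. Phys.* **46**, 493 (1998).

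[15] S. Dughmi, J. D. Hartline, R. Kleinberg and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC* (2017).

[16] A. Beskos, O. Papaspiliopoulos, G. O. Roberts and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. B* **68**, 333 (2006).

[17] C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.* **26**, 1510 (1997).

[18] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389 (2012).
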